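\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{Almost everywhere smoothness and pointwise necessary conditions of all orders for stochastic optimal controls: The case of nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

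\begin{document}
\maketitle

\begin{abstract}
We study Markovian control problems in which the control enters both drift and diffusion. The coefficients are smooth and depend polynomially, or in a suitable sense analytically, on the control. The control region is compact and semianalytic. All results concern the region where the noise is nondegenerate for every control value. There, the value function has a Taylor expansion of infinite order almost everywhere, and both it and a minimizing feedback agree with $C^\infty$ functions outside sets of arbitrarily small measure. This yields pointwise necessary conditions of all orders for singular optimal controls, with no regularity assumption on the control. It also implies that, for almost every running cost in an explicit finite-dimensional family, the maximum principle holds with quadratic growth in the drift and the diffusion matrix, simultaneously for all terminal costs and initial states.
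\end{abstract}

\section{Introduction}
Fix $T>0$, and let $W(\cdot)$ be a $d$-dimensional Wiener process on a complete probability space $(\Omega,\mathcal F,P)$, with augmented natural filtration $\mathbb F$. We study the control system
\begin{equation}\label{sys}
dx(t)=b(t,x(t),u(t))dt+\sigma(t,x(t),u(t))dW(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u(\cdot))=\mathbb E\Big[\int_0^Tf(t,x(t),u(t))dt+h(x(T))\Big],
\end{equation}
where $b,\sigma,f,h$ are deterministic. Admissible controls are the $\mathbb F$-progressively measurable processes with values in a compact set $U\subset\R^m$, which need not be convex. A minimizer $\bar u(\cdot)$ of $J$ and its state $\bar x(\cdot)$ form an optimal pair.

By Peng's maximum principle \cite{Peng}, $\bar u(t)$ maximizes a certain function $\cH(t,\cdot)$ over $U$. The control is called singular when this maximum is degenerate or is attained at several points. Second-order conditions were obtained by Tang \cite{Tang} for uncontrolled diffusion, and by Bonnans and Silva \cite{BS} in integral form. Zhang and Zhang \cite{ZZ1,ZZ2} found pointwise conditions for controlled diffusion; see \cite{FZZ,Jing} for extensions. Their almost sure conditions assume Malliavin regularity along the optimal pair, and \cite[Remark 3.2]{ZZ1} raises the question of how regular stochastic optimal controls are.

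In the deterministic theory one learns much more by differentiating the switching function repeatedly. This leads to conditions of high order \cite{Krener}, and to a description of the singular controls of generic systems \cite{CJT}. In the stochastic case the same procedure calls for derivatives of the martingale part of the adjoint process, that is, for more than two derivatives of the value function $V$. For nondegenerate noise, the Evans--Krylov theorem gives $V\in C^{2+\alpha}$, but third derivatives may jump where the control switches. The $W^{3,\eps}$ estimates of \cite{ASS,Daniel} give quadratic expansions with cubic error almost everywhere. Schauder theory gives more only where the Bellman Hamiltonian is smooth. This is what may fail at singular controls, and the set where it fails may have positive measure and no interior.

The purpose of this paper is to overcome this obstacle. We assume that $U$ is semianalytic and that the coefficients are smooth and analytic in the control in the sense of (C3) below. This covers control-affine systems on polytopes or balls, and finite control sets. We work in the open region
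$$\cE:=\big\{(t,x)\in(0,T)\times\R^n\ \big|\ \sigma\sigma^\top(t,x,u)\text{ is invertible for all }u\in U\big\}$$
and prove three results there.
\begin{enumerate}
\item $V$ has a Taylor expansion of infinite order at almost every point. Outside sets of arbitrarily small measure, $V$ and a minimizing feedback agree with $C^\infty$ functions (Theorem \ref{thA}). No convexity, Legendre condition or genericity is needed.
\item Almost everywhere on the set where an optimal control is singular, an overdetermined system built from $b,\sigma,f$ has a formal power series solution (Theorem \ref{thB}). This is an infinite sequence of pointwise equalities.
\item After adding $e^{-|x|^2}q(x)$ to $f$, for almost every polynomial $q$ of degree at most $6n$, no optimal control is singular on a set of positive measure, whatever $h$ and $x_0$ are. Here $b$ and $\sigma\sigma^\top$ must determine the control in a Lipschitz way. The codimension of the exceptional set tends to infinity with the degree (Theorem \ref{thC} and Corollary \ref{corC}).
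\end{enumerate}
The third statement is false without noise, since singular arcs then persist under small smooth perturbations of the state cost. A generic bang-bang theorem for a different kind of perturbation, linear in the control, is given in \cite{DW}.

These results have limits. The region $\cE$ is empty unless $d\ge n$, whereas \cite{ZZ1,ZZ2} allow degenerate noise and random coefficients. Example \ref{exdeg} shows that the third result fails outside $\cE$. Also, smoothness in the sense of the first result does not imply Malliavin differentiability.

The main step is a regularity argument at density points of the set where the second-order jet of $V$ lies in a given stratum of the Hamiltonian. It uses the approximation method of Caffarelli \cite{Caf} and a blow-up in the style of Simon \cite{Simon}. The passage from a zero set of positive measure to a zero of infinite order is familiar from unique continuation \cite{dFG}. The last step is a jet count in the manner of Thom's transversality theorem.

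Section 2 collects the tools. Section 3 states the results and gives examples. Section 4 contains the proofs.

\section{Some preliminaries}
\subsection{Some notations}
We write $A:B=\operatorname{tr}(A^\top B)$, $\mathbf S^n$ for the symmetric $n\times n$ matrices, and $|S|$ for the Lebesgue measure of a set $S$. Smooth means $C^\infty$. For $X=(t,x)$ put
$$\|X\|=\max\{|t|^{1/2},|x|\},\qquad s\circ X=(s^2t,sx),\qquad \cC_r=\{\|X\|<r\}.$$
The parabolic boundary $\partial'\cC_r$ consists of the lateral boundary and the top $\{t=r^2\}$. The monomial $t^ix^\beta$ has parabolic degree $2i+|\beta|$. Let $\cQ_k$ be the space of scalar or vector polynomials that are homogeneous of parabolic degree $k$, with norm $|\psi|=\sup_{\cC_1}|\psi|$. Let $\cP_k$ be the space of polynomials in $x$ of degree at most $k$. Its dimension is $N_k=\binom{n+k}{n}$.

A function $w\in C^{1,2}$ is of class $C^{2+\alpha}$ if $w_t$ and $w_{xx}$ are $\alpha$-H\"older for $\|\cdot\|$. Then $w(Y)$ differs from the Taylor polynomial of parabolic degree $2$ at $X$ by $O(\|Y-X\|^{2+\alpha})$. Moreover, locally uniformly in $X=(t,x)$ and $Y=(s,y)$,
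\begin{equation}\label{grad}
w_x(Y)-w_x(X)-w_{xx}(X)(y-x)=O(\|Y-X\|^{1+\alpha}).
\end{equation}

A function is \emph{flat} at $X$ if it is $O(|Y-X|^k)$ as $Y\to X$, for every $k$. Almost every point of a measurable set is a density point, and also a \emph{parabolic density point}, meaning that the density is computed with translates of $\cC_r$. We shall use the following fact.
\begin{equation}\label{flat}
\text{A smooth function vanishing on $S$ is flat at each density point of $S$.}
\end{equation}
Indeed, a first nonzero term in its Taylor series would keep the function away from zero on a truncated open cone.

\subsection{Some results on linear parabolic equations}
Let $\mathbb L_\nu$ be the class of operators $Lw=A:w_{xx}+\inner{B}{w_x}$ with measurable coefficients satisfying $\nu I\le A\le\nu^{-1}I$ and $|B|\le\nu^{-1}$. There is $\gamma=\gamma(n,\nu)\in(0,1)$ with the following property. If $0<r'<r$, $L\in\mathbb L_\nu$ and $w\in C^{1,2}(\bar\cC_r)$, then
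\begin{align}
\sup_{\cC_r}|w|&\le\sup_{\partial'\cC_r}|w|+C\|w_t+Lw\|_{L^{n+2}(\cC_r)},\label{abp}\\
\|w\|_{C^\gamma(\cC_{r'})}+\big\||w_x|+|w_{xx}|\big\|_{L^\gamma(\cC_{r'})}&\le C\sup_{\cC_r}|w|+C\|w_t+Lw\|_{L^{n+2}(\cC_r)},\label{lin}
\end{align}
where $C=C(n,\nu,r,r')$. Inequality (\ref{abp}) follows from the Aleksandrov--Krylov maximum principle, and the H\"older bound is due to Krylov and Safonov \cite{Kr87}. The $L^\gamma$ bound is the parabolic form of Lin's estimate \cite{Lin}; see \cite{DKL,Kr18}. It is often stated only for $w_{xx}$ and $B=0$. The form above follows by applying that case to $\tilde w(t,x,y)=e^yw(t,x)$, since
$$\tilde w_t+A:\tilde w_{xx}+\inner{B}{\tilde w_{xy}}+K\tilde w_{yy}=e^y(w_t+Lw+Kw)$$
is uniformly parabolic for a large constant $K$.

Fix a positive definite matrix $A_0$ and a linear map $B_0$ from $\mathbf S^n$ to a Euclidean space, and set
$$\Lambda w=(\Lambda_0w,\Lambda_1w):=(w_t+A_0:w_{xx},\ B_0w_{xx}).$$

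\begin{lemma}\label{compact}
Let $w^j\in C^{1,2}(\bar\cC_{r_0})$ and $L_j\in\mathbb L_\nu$ be such that $w^j$ and $w^j_t+L_jw^j$ are uniformly bounded. Let $\eta=(\eta_0,\eta_1)$ be a polynomial and $\eps_j\to0$. Suppose that
$$|\Lambda w^j-\eta|\le\eps_j\big(1+|w^j_x|+|w^j_{xx}|\big)$$
outside a set of measure at most $\eps_j$. Then a subsequence converges locally uniformly in $\cC_{r_0}$ to a smooth function $w$ with $\Lambda w=\eta$.
\end{lemma}
\begin{proof}
Decreasing $\nu$, we may assume that $\nu I\le A_0\le\nu^{-1}I$. By (\ref{lin}), a subsequence converges locally uniformly to some $w$. By (\ref{lin}) and Chebyshev's inequality, $\Lambda w^j\to\eta$ in measure.

Define $\tilde L_j\in\mathbb L_\nu$ to be $A_0:\partial_{xx}$ where $|\Lambda w^j-\eta|\le1$, and $L_j$ elsewhere. Let $r<r_0$, and let $v\in C^{1,2}(\bar\cC_r)$ satisfy $\Lambda_0v=\eta_0$. Then $(\partial_t+\tilde L_j)(w^j-v)$ is uniformly bounded and tends to zero in measure. Hence
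\begin{equation}\label{small}
\|(\partial_t+\tilde L_j)(w^j-v)\|_{L^{n+2}(\cC_r)}\to0.
\end{equation}
Given $r_1<r_0$, let $v\in C(\bar\cC_{r_1})\cap C^\infty(\cC_{r_1})$ solve $\Lambda_0v=\eta_0$ with $v=w$ on $\partial'\cC_{r_1}$. For $r<r_1$, (\ref{abp}) and (\ref{small}) give $\sup_{\cC_r}|w-v|\le\sup_{\partial'\cC_r}|w-v|$. Letting $r\uparrow r_1$, we get $w=v$. Thus $w$ is smooth and $\Lambda_0w=\eta_0$.

Finally, (\ref{small}) with $v=w$ and (\ref{lin}) show that $w^j_{xx}\to w_{xx}$ in measure. Hence $\Lambda_1w=\eta_1$.
\end{proof}

\subsection{Some results from subanalytic geometry}
Let $U\subset\R^m$ be nonempty, compact and semianalytic. Let $\Phi$ be real analytic on $\R^N\times\R^m$, and put $F(z)=\min_{u\in U}\Phi(z,u)$. A \emph{selection} on $Z\subset\R^N$ is a map $\upsilon:Z\to U$ with $\Phi(z,\upsilon(z))=F(z)$.

\begin{lemma}\label{cells}
$\R^N$ is a countable disjoint union of embedded analytic submanifolds $Z$, called cells, with the following properties.
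\begin{enumerate}
\item[(i)] If $z_0\in Z$ and $u_0\in U$ minimizes $\Phi(z_0,\cdot)$, there is an analytic selection $\upsilon$ on $Z$ with $\upsilon(z_0)=u_0$. If $\Phi_u$ and $\Phi_{uu}$ vanish at $(z_0,u_0)$, then $\upsilon$ can be chosen so that they vanish on its graph.
\item[(ii)] On $Z$, each coordinate $z_j$ is either \emph{bound} or \emph{free}. If $z_j$ is bound, then locally on $Z$ it equals a smooth function of $z_1,\dots,z_{j-1}$. If $z_{i+1},\dots,z_N$ are free, then the sections of $Z$ obtained by fixing $z_1,\dots,z_i$ are open in $\R^{N-i}$.
\item[(iii)] Each $z_0\in Z$ has a neighborhood $\cO$ with a smooth retraction $\varrho:\cO\to Z\cap\cO$ and smooth maps $g,G$ on $\cO$ such that
$$Z\cap\cO=\{g=0\},\qquad |F-G|\le C|g|,\qquad G_z(z_0)=\Phi_z(z_0,u_0)\ \text{for some }u_0\in U.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $\R^N$ into half-open unit cubes. Over each cube, the set $\{(z,u)\,|\,u\in U,\ \Phi(z,u)=F(z)\}$ and its subset where $\Phi_u=0$ and $\Phi_{uu}=0$ are bounded and definable in the o-minimal structure $\R_{\rm an}$. Take an analytic cylindrical cell decomposition compatible with both sets \cite[Section 4]{DM}, and let the $Z$ be the cells that it induces on the cube.

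A cell is built one coordinate at a time, by taking either the graph of an analytic function (a bound coordinate) or the open band between two such graphs (a free coordinate). This gives (ii). The cell containing $(z_0,u_0)$ is built in this way over $Z$. Following each graph, and keeping the relative position in each band constant, we obtain the selection in (i).

For (iii), use a chart straightening $Z$ to choose $g$ and $\varrho$ with $|z-\varrho(z)|\le C|g(z)|$. If $Z$ is open, take $g\equiv0$. Put $G(z)=\Phi(z,\upsilon(\varrho(z)))$ for an analytic selection $\upsilon$. The functions $F$ and $G$ are locally Lipschitz and agree on $Z\cap\cO$, which gives the inequality. The function $z\mapsto\Phi(z_0,\upsilon(\varrho(z)))$ has a minimum at $z_0$, so $G_z(z_0)=\Phi_z(z_0,\upsilon(z_0))$.
\end{proof}

\section{Regularity and necessary conditions of all orders}
We assume the following.
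\begin{enumerate}
\item[\bf(C1)] \emph{$U$ is nonempty, compact and semianalytic.}
\item[\bf(C2)] \emph{$b,\sigma,f$ are smooth on $[0,T]\times\R^n\times\R^m$, and $h\in C^3(\R^n)$. Their derivatives of orders $1$, $2$ and $3$ are bounded when $u$ stays in a bounded set.}
\item[\bf(C3)] \emph{$(b,\sigma,f)(t,x,u)=\Psi(\theta(t,x),u)$ for some smooth $\theta:[0,T]\times\R^n\to\R^l$ and some real analytic $\Psi$ on $\R^l\times\R^m$.}
\end{enumerate}
Condition (C3) holds if $b,\sigma,f$ are polynomials in $u$ with smooth coefficients. It also holds, with $\theta(t,x)=(t,x)$, if they are real analytic in all variables.

\subsection{The value function and the adjoint processes}
Put $a=\frac12\sigma\sigma^\top$. For $\varphi\in C^{1,2}$, $X=(t,x)$ and $u\in\R^m$, let
$$R^\varphi(X,u):=\varphi_t(X)+a(X,u):\varphi_{xx}(X)+\inner{b(X,u)}{\varphi_x(X)}+f(X,u).$$
By (C3), $R^\varphi(X,u)=\varphi_t(X)+\Phi(z_\varphi(X),u)$, where
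$$z_\varphi:=(\theta,\varphi_x,\varphi_{xx})$$
and $\Phi$ is real analytic in $u$ and $z=(\xi,p,M)\in\R^l\times\R^n\times\mathbf S^n$. We apply Lemma \ref{cells} to this $\Phi$, listing first the coordinates of $\xi$, then those of $p$, then those of $M$.

Let $V(t,x)$ be the infimum of the cost when (\ref{sys}) starts from $x$ at time $t$. It is a continuous viscosity solution of
\begin{equation}\label{hjb}
V_t+F(z_V)=\min_{u\in U}R^V(\cdot,u)=0,
\end{equation}
and $V(t,\bar x(t))+\int_0^tf(s,\bar x(s),\bar u(s))ds$ is a martingale for every optimal pair \cite{FS,YZ}. By the Evans--Krylov theorem \cite{Kr87,Wang}, each point of $\cE$ has a neighborhood in which $V\in C^{2+\alpha}$ for some $\alpha\in(0,1)$.

Let $(\bar x(\cdot),\bar u(\cdot))$ be an optimal pair, and set
$$H(t,x,u)=\inner{P_1(t)}{b(t,x,u)}+Q_1(t):\sigma(t,x,u)-f(t,x,u).$$
With $\sigma^j$ the columns of $\sigma$, and all coefficients evaluated along the optimal pair, the adjoint equations are
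\begin{align*}
dP_1&=-H_x\,dt+Q_1dW,\\
dP_2&=-\Big[b_x^\top P_2+P_2b_x+\sum_j\big(\sigma_x^{j\top}P_2\sigma^j_x+\sigma_x^{j\top}Q_2^j+Q_2^j\sigma_x^j\big)+H_{xx}\Big]dt+\sum_jQ_2^jdW^j,
\end{align*}
with $P_1(T)=-h_x(\bar x(T))$ and $P_2(T)=-h_{xx}(\bar x(T))$. Write $\delta\sigma(v)=\sigma(t,\bar x(t),v)-\sigma(t,\bar x(t),\bar u(t))$, and define $\delta b(v)$ and $\delta a(v)$ in the same way. The function in Peng's principle is
$$\cH(t,v):=H(t,\bar x(t),v)+\tfrac12\,\delta\sigma(v):P_2(t)\delta\sigma(v).$$
The next definition is the pointwise form of those in \cite{ZZ1,ZZ2}.

\begin{definition}
At $(t,\omega)$, the control $\bar u(\cdot)$ is \emph{singular on} $U_0\subset U$ if $\cH(t,v)=\cH(t,\bar u(t))$ for all $v\in U_0$. It is \emph{singular in the classical sense} if the gradient and the Hessian of $\cH(t,\cdot)$ vanish at $\bar u(t)$.
\end{definition}

Below, \emph{a.e.\ in $\cE$} means for almost every $(t,\omega)$ such that $X=(t,\bar x(t))\in\cE$. By Krylov's estimate \cite[Chapter 2]{Kr80}, applied from rational times up to the exit from compact subsets of $\cE$,
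\begin{equation}\label{occ}
\text{a Lebesgue null subset of $\cE$ is visited by $(t,\bar x(t))$ only on a $dt\otimes dP$-null set.}
\end{equation}
The following relations are well known when $V$ is smoother \cite[Chapter 5]{YZ}.

\begin{proposition}\label{link}
Let (C1)--(C2) hold and let $(\bar x(\cdot),\bar u(\cdot))$ be optimal. Then, a.e.\ in $\cE$, we have $R^V(X,\bar u(t))=0$,
\begin{equation}\label{adj}
P_1(t)=-V_x(X),\qquad Q_1(t)=-V_{xx}(X)\sigma(X,\bar u(t)),\qquad P_2(t)\le-V_{xx}(X),
\end{equation}
and, for all $v\in\R^m$,
\begin{equation}\label{gap}
\cH(t,\bar u(t))-\cH(t,v)=R^V(X,v)+\tfrac12\,\delta\sigma(v):\big(-P_2(t)-V_{xx}(X)\big)\delta\sigma(v).
\end{equation}
Both terms on the right are nonnegative for $v\in U$.
\end{proposition}
\begin{proof}
By \cite[Chapter 5, Theorem 4.4]{YZ}, for each $t$, almost surely,
$$V(t,\bar x(t)+y)\le V(t,\bar x(t))-\inner{P_1(t)}{y}-\tfrac12\inner{P_2(t)y}{y}+o(|y|^2).$$
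This gives the first and third relations in (\ref{adj}).

Cover $\cE$ by countably many open sets, on each of which $V$ agrees with a compactly supported $\tilde V\in C^{2+\alpha}(\R^{1+n})$. Fix one of them and rationals $r<s$, and work on the event that $(t,\bar x(t))$ stays in it for $t\in[r,s]$. It\^o's formula for $\tilde V$ and the martingale property show that $R^V(X,\bar u(t))=0$ for a.e.\ $t\in[r,s]$.

Along partitions of $[r,s]$ with vanishing mesh, $\sum\Delta P_1\,\Delta W^\top\to\int_r^sQ_1dt$ in probability. By (\ref{grad}), $\sum\Delta\tilde V_x\,\Delta W^\top\to\int_r^s\tilde V_{xx}\sigma\,dt$, because the remainders contribute $\sum O(|\Delta t|^{1+\alpha/2})$ in $L^1$. On our event the two sums are opposite. This proves the second relation in (\ref{adj}).

Now (\ref{gap}) follows from $\delta a:V_{xx}=V_{xx}\sigma:\delta\sigma+\frac12\delta\sigma:V_{xx}\delta\sigma$.
\end{proof}

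\subsection{Almost everywhere smoothness}

\begin{theorem}\label{thA}
Let (C1)--(C3) hold. Then $V$ has Taylor expansions of all orders at almost every point of $\cE$. Moreover, there is a Borel map $\kappa:\cE\to U$ with $R^V(X,\kappa(X))=0$ that has the following property. For every compact $E\subset\cE$ and every $\eps>0$, there are a compact $K\subset E$ with $|E\setminus K|<\eps$ and smooth maps $\varphi:\R^{1+n}\to\R$, $\tilde\kappa:\R^{1+n}\to\R^m$ such that
$$V-\varphi\ \text{ is flat at every point of }K,\qquad \kappa=\tilde\kappa\ \text{ on }K.$$
In particular, $(V_t,V_x,V_{xx})=(\varphi_t,\varphi_x,\varphi_{xx})$ on $K$.
\end{theorem}

The proof is in Subsection 4.1.

\begin{remark}
Convexity of $U$ cannot replace (C1). Let $\chi$ be a $\pi$-periodic $C^2$ function such that $\chi''$ is nowhere approximately differentiable and $\chi+\chi''>0$. Then $\chi$ is the support function of a convex body $U\subset\R^2$. For $dx=dW$ and $f=u_1\cos x+u_2\sin x$, equation (\ref{hjb}) reads $V_t+\frac12V_{xx}=\chi(x)$. The right-hand side agrees with no smooth function on a set of positive measure.
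\end{remark}

\subsection{Pointwise conditions of all orders}

\begin{theorem}\label{thB}
Let (C1)--(C3) hold, let $(\bar x(\cdot),\bar u(\cdot))$ be optimal, and fix $U_0\subset U$. Then, a.e.\ in $\cE$, there is a smooth function $\varphi$ which satisfies (\ref{adj}) in place of $V$ and has the following properties.
\begin{enumerate}
\item[(i)] For every maximizer $v_0$ of $\cH(t,\cdot)$ on $U$, there is a smooth $U$-valued map $v(\cdot)$ near $X$ such that $v(X)=v_0$ and $R^\varphi(\cdot,v(\cdot))$ is flat at $X$.
\item[(ii)] If $\bar u(\cdot)$ is singular on $U_0$ at $(t,\omega)$, then $R^\varphi(\cdot,v)$ is flat at $X$ for every $v\in U_0$.
\item[(iii)] Suppose that $U$ is convex with nonempty interior, and that $\bar u(\cdot)$ is singular in the classical sense at $(t,\omega)$. Then, for $v_0=\bar u(t)$, the map in (i) can be chosen so that $R^\varphi_u(\cdot,v(\cdot))$ and $R^\varphi_{uu}(\cdot,v(\cdot))$ are also flat at $X$.
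\end{enumerate}
\end{theorem}

The proof is in Subsection 4.2. The theorem says that the relations expressing singularity may be differentiated any number of times in $t$ and $x$. Eliminating the derivatives of $\varphi$ then gives conditions on the data and the adjoint processes, as in Examples \ref{exK} and \ref{exvol}.

\begin{remark}
For $U_0=U$, condition (ii) has a converse at the level of Taylor series. Suppose that $R^\varphi(\cdot,v)$ is flat at $X$ for all $v\in U$, where $\varphi$ is smooth with compact support. Put $\tilde f=f-R^\varphi$ and $\tilde h=\varphi(T,\cdot)$. Then $\tilde f(\cdot,v)$ and $f(\cdot,v)$ have the same Taylor series at $X$. For the cost $(\tilde f,\tilde h)$, It\^o's formula shows that every admissible control is optimal, with $P_1=-\varphi_x$, $Q_1=-\varphi_{xx}\sigma$ and $P_2=-\varphi_{xx}$. Hence every control is singular on $U$.
\end{remark}

\subsection{Generic absence of singular optimal controls}
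For $q\in\cP_k$ put $\ell_q(x)=e^{-|x|^2}q(x)$.

\begin{theorem}\label{thC}
Let $U,b,\sigma,f$ satisfy (C1)--(C3), and let $k\ge6n$. There is a set $\mathcal B_k\subset\cP_k$, depending only on $k,U,b,\sigma,f$, whose Hausdorff codimension exceeds $N_k/3-n-1>0$ and which has the following property. Let $q\notin\mathcal B_k$, replace $f$ by $f+\ell_q$, and let $h$ be any terminal cost as in (C2). Then:
\begin{enumerate}
\item[(i)] For almost every $X\in\cE$ there is $c>0$ such that, whenever $u,v\in U$ and $R^V(X,u)=0$,
$$R^V(X,v)\ge c\big(|b(X,v)-b(X,u)|^2+|a(X,v)-a(X,u)|^2\big).$$
\item[(ii)] For every $x_0$ and every optimal pair, a.e.\ in $\cE$ there is $c=c(t,\omega)>0$ such that
\begin{equation}\label{strict}
\cH(t,v)\le\cH(t,\bar u(t))-c\big(|\delta b(v)|^2+|\delta a(v)|^2\big),\qquad\forall\,v\in U.
\end{equation}
\item[(iii)] If $\theta(t,x)=(t,x)$, then $V$ and a minimizing feedback are smooth on an open subset of $\cE$ of full measure.
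\end{enumerate}
\end{theorem}

The proof is in Subsection 4.3. To turn (\ref{strict}) into a statement about the control itself, we need the dynamics to distinguish control values.
\begin{enumerate}
\item[\bf(C4)] \emph{For each $X\in\cE$ there is $c>0$ such that $|b(X,v)-b(X,u)|+|a(X,v)-a(X,u)|\ge c|v-u|$ for all $u,v\in U$.}
\end{enumerate}

\begin{corollary}\label{corC}
In Theorem \ref{thC}, assume also (C4). Then, for all $q\notin\mathcal B_k$, $h$ and $x_0$, every optimal control satisfies the following a.e.\ in $\cE$. The value $\bar u(t)$ is the only maximizer of $\cH(t,\cdot)$ on $U$, and $\bar u(t)=\kappa(t,\bar x(t))$, where $\kappa$ is the feedback of Theorem \ref{thA} for the perturbed problem. If $U$ has no isolated points, then $\bar u(\cdot)$ is not singular in the classical sense.
\end{corollary}
\begin{proof}
By (\ref{strict}) and (C4), $\cH(t,\bar u(t))-\cH(t,v)\ge c|v-\bar u(t)|^2$ on $U$. At a classically singular point the left side would be $o(|v-\bar u(t)|^2)$. By part (i) and (C4), $R^V(X,\cdot)$ has exactly one zero in $U$ for almost every $X\in\cE$. Now apply (\ref{occ}) and Proposition \ref{link}.
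\end{proof}

We close this section with three examples. All data are assumed to satisfy (C2).

\begin{example}\label{exK}
Let $U=[-1,1]$, $f=f(x)$ and $dx=(b_0(x)+uB)dt+\sigma dW$, where $B\in\R^n$ and the invertible matrix $\sigma$ are constant. The control is singular on $U$ exactly where $\inner{P_1(t)}{B}=0$. There, by Theorem \ref{thB}(ii), both $\partial_B\varphi$ and $\varphi_t+a:\varphi_{xx}+\inner{b_0}{\varphi_x}+f$ are flat. Applying $\partial_B^j$ to the second function gives, a.e.\ on the singular set,
$$\inner{P_1(t)}{\partial_B^jb_0(\bar x(t))}=\partial_B^jf(\bar x(t)),\qquad j=1,2,\dots$$
When $\sigma=0$, only the case $j=1$ is necessary, and $j=2$ is replaced by Kelley's inequality, which is strict on singular arcs of order one.
\end{example}

\begin{example}\label{exvol}
Let $n=d=2$, $U=[1,2]^2$, $dx_i=u_idW_i$ and
$$f=\tfrac12u_1^2g_1(x)+\tfrac12u_2^2g_2(x)+\ell(x).$$
Since $\cH(t,\cdot)$ is quadratic, a control that is singular in the classical sense is singular on $U$. Then $\varphi_t+\ell$, $\partial_1^2\varphi+g_1$ and $\partial_2^2\varphi+g_2$ are flat. Eliminating $\varphi$, we find that
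$$\partial_2^2g_1-\partial_1^2g_2,\qquad\partial_1^2\ell,\qquad\partial_2^2\ell$$
are flat at $\bar x(t)$, a.e.\ on the singular set of any optimal control. This test involves neither $h$ nor the adjoint processes.
\end{example}

\begin{example}\label{exdeg}
Let $n=2$, $d=1$, $U=[-1,1]^2$, $h=0$, $f=x_1^2/(1+x_1^2)$ and
$$dx_1=u_1dt+u_2dW,\qquad dx_2=dW.$$
The noise never vanishes, but $\cE$ is empty. For all small $q\in\cP_k$, the function $(f+\ell_q)(\cdot,x_2)$ has a unique minimizer $\chi(x_2)$. By the implicit function theorem, $\chi$ is smooth and $|\chi'|,|\chi''|\le1$. From $x_0=(\chi(0),0)$, the control $\bar u=(\frac12\chi''(W),\chi'(W))$ gives $\bar x_1=\chi(\bar x_2)$, so it is optimal. The first component of $P_1$ vanishes, so $\cH(t,v)$ does not depend on $v_1$. Thus (\ref{strict}) fails at all times, for an open set of $q$.
\end{example}

\section{Proofs of the main results}
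All three theorems rest on the following proposition.

\begin{proposition}\label{key}
Let (C1)--(C3) hold, $X_0\in\cE$ and $z_0=z_V(X_0)$. Suppose that $G$ and $g$ are smooth near $z_0$, that $|F-G|\le C|g|$ there, and that $G_M(z_0)$ is positive definite. Suppose also that $X_0$ is a parabolic density point of $\Sigma:=\{g(z_V)=0\}$. Then for every $k$ there is a polynomial $\pi$ with $V-\pi=O(\|X-X_0\|^k)$.
\end{proposition}
\begin{proof}
Translate $X_0$ to $0$, and fix $\alpha\in(0,1)$ with $V\in C^{2+\alpha}$ near $0$. Put
$$\cN[\varphi]:=\big(\varphi_t+G(z_\varphi),\ g(z_\varphi)\big),\qquad\Lambda w:=\big(w_t+G_M(z_0):w_{xx},\ g_M(z_0)w_{xx}\big).$$
By (\ref{hjb}), $\cN[V]=0$ on $\Sigma$, and $0\in\Sigma$ by continuity. We show by induction on $k\ge2$ that there is a polynomial $\pi$ with
\begin{equation}\label{ind}
z_\pi(0)=z_0,\qquad V-\pi=O(\|X\|^{k+\alpha}),\qquad\cN[\pi]=O(\|X\|^{k-1}).
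\end{equation}
For $k=2$, take the Taylor polynomial of $V$ of parabolic degree $2$.

Assume (\ref{ind}) for some $k$. Constants below may depend on $k$ and $\pi$. Since $\cN[\pi]$ is smooth, $\cN[\pi]=e+O(\|X\|^k)$ for some $e\in\cQ_{k-1}$. For $\psi\in\cQ_{k+1}$ we have
$$|\psi_x|\le C|\psi|\|X\|^k,\quad|\psi_{xx}|\le C|\psi|\|X\|^{k-1},\quad|z_{\pi+\psi}-z_0|\le C(1+|\psi|)\|X\|.$$
So, as long as $(1+|\psi|)\|X\|$ is small, the mean value theorem gives
\begin{equation}\label{res}
|\cN[\pi+\psi]-e-\Lambda\psi|\le C(1+|\psi|)^2\|X\|^k.
\end{equation}
For $r,\mu>0$ and $\psi\in\cQ_{k+1}$, call the triple $(r,\psi,\mu)$ \emph{$\eps$-good} if
\begin{gather}
\sup_{\cC_r}|V-\pi-\psi|\le\mu r^{k+1},\qquad|e+\Lambda\psi|\le\mu,\label{good1}\\
r(1+|\psi|)\le\eps,\qquad r(1+|\psi|)^2\le\eps\mu.\label{good2}
\end{gather}

\emph{Step 1: the equations for the error.} Let the triple be $\eps$-good with $\eps$ small, and put $w=V-\pi-\psi$. By (\ref{res}) and $|F-G|\le C|g|$,
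$$|(\pi+\psi)_t+F(z_{\pi+\psi})|\le C|\cN[\pi+\psi]|\le C\mu\|X\|^{k-1}\quad\text{in }\cC_r.$$
The difference $F(z_V)-F(z_{\pi+\psi})$ lies between the minimum and the maximum over $u\in U$ of $a:w_{xx}+\inner{b}{w_x}$. Since $X_0\in\cE$, it equals $Lw$ for some $L\in\mathbb L_\nu$, with $\nu$ fixed. Hence, by (\ref{hjb}),
\begin{equation}\label{all}
|w_t+Lw|\le C\mu\|X\|^{k-1}\quad\text{in }\cC_r.
\end{equation}
Both $z_V$ and $z_{\pi+\psi}$ are within $C\eps^\alpha$ of $z_0$ in $\cC_r$. Applying the mean value theorem to $\cN[V]-\cN[\pi+\psi]$ and using (\ref{res}), we get
\begin{equation}\label{onS}
|\Lambda w+e+\Lambda\psi|\le C\big(|w_x|+\eps^\alpha|w_{xx}|+\eps\mu\|X\|^{k-1}\big)\quad\text{on }\Sigma\cap\cC_r.
\end{equation}

Now take $\eps_j$-good triples $(r_j,\psi_j,\mu_j)$ with $\eps_j\to0$, and denote their errors by $w^j$. Given $s_j>0$ and $\mu_j'\ge\mu_j$, put
\begin{equation}\label{scale}
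\tilde w^j(X)=\frac{w^j(s_j\circ X)}{\mu_j's_j^{k+1}}.
\end{equation}
Suppose that, for some fixed $\rho>0$, we have $\rho s_j\le r_j$, the $\tilde w^j$ are uniformly bounded in $\cC_\rho$, and $-(e+\Lambda\psi_j)/\mu_j'\to\eta$. Then Lemma \ref{compact} applies to $\tilde w^j$ in $\cC_\rho$. This follows from (\ref{all}) and (\ref{onS}): after rescaling, the term $|w_x|$ acquires the factor $s_j\to0$, and the complement of $\Sigma$ in $\cC_\rho$ has measure tending to zero.

\emph{Step 2: a bound at smaller scales.} We claim that there is $C_1$ such that, for small $\eps$, every $\eps$-good triple satisfies
\begin{equation}\label{weight}
\Theta:=\sup_{0<s\le r}s^{-k-\alpha}\sup_{\cC_s}|w|\le C_1\mu r^{1-\alpha}.
\end{equation}
Note that $\Theta<\infty$ by (\ref{ind}). If the claim fails, there are $\eps_j$-good triples with $\eps_j\to0$ and $\mu_jr_j^{1-\alpha}/\Theta_j\to0$. Choose $s_j\le r_j$ with $\sup_{\cC_{s_j}}|w^j|\ge\frac12\Theta_js_j^{k+\alpha}$. By (\ref{good1}),
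$$(s_j/r_j)^{k+\alpha}\le2\mu_jr_j^{1-\alpha}/\Theta_j\to0.$$
Use (\ref{scale}) with $\mu_j'=\Theta_js_j^{\alpha-1}$. Then $\mu_j/\mu_j'\to0$, $|\tilde w^j|\le\|X\|^{k+\alpha}$ in $\cC_{r_j/s_j}$, and $\sup_{\cC_1}|\tilde w^j|\ge\frac12$.

By Step 1 and a diagonal argument, a subsequence converges locally uniformly on $\R^{1+n}$ to a smooth $\tilde w\not\equiv0$ with $\Lambda\tilde w=0$ and $|\tilde w|\le\|X\|^{k+\alpha}$. Interior estimates for the heat equation on large cylinders show that $\tilde w$ is a polynomial of parabolic degree at most $k$. The bound near $0$ then forces $\tilde w\equiv0$, a contradiction.

\emph{Step 3: improvement.} We claim that there are $\lambda\in(0,\frac12)$, $C_2$ and $\eps_0>0$ with the following property. For every $\eps_0$-good triple $(r,\psi,\mu)$ there is $\psi'\in\cQ_{k+1}$ such that $|\psi'-\psi|\le C_2\mu$ and $(\lambda r,\psi',\lambda^\alpha\mu)$ satisfies (\ref{good1}).

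To choose the constants, consider any smooth $\tilde w$ in $\cC_1$ with
$$|\tilde w|\le1,\qquad\tilde w=O(\|X\|^{k+\alpha}),\qquad\Lambda\tilde w=\eta\in\cQ_{k-1},\qquad|\eta|\le1.$$
Its Taylor polynomial $\psi^*$ of parabolic degree $k+1$ at $0$ lies in $\cQ_{k+1}$. Since $\Lambda$ lowers the parabolic degree by exactly $2$, we have $\Lambda\psi^*=\eta$. Interior estimates for the heat equation give $C_2$, independent of $\tilde w$ and $\eta$, such that
$$|\psi^*|\le C_2,\qquad|\tilde w-\psi^*|\le C_2\|X\|^{k+2}\ \text{ in }\cC_{1/2}.$$
Fix $\lambda\in(0,\frac12)$ with $C_2\lambda\le\frac12\lambda^\alpha$.

Suppose that the claim fails for $\eps_j$-good triples with $\eps_j\to0$. Use (\ref{scale}) with $s_j=r_j$ and $\mu_j'=\mu_j$. Along a subsequence, $-(e+\Lambda\psi_j)/\mu_j\to\eta$. By Step 1 and (\ref{weight}), a further subsequence of $\tilde w^j$ converges to a function $\tilde w$ of the kind just considered. Put $\psi_j'=\psi_j+\mu_j\psi^*$. Then $|e+\Lambda\psi_j'|/\mu_j\to0$, and
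$$\frac{\sup_{\cC_{\lambda r_j}}|V-\pi-\psi_j'|}{\mu_j(\lambda r_j)^{k+1}}\ \longrightarrow\ \lambda^{-k-1}\sup_{\cC_\lambda}|\tilde w-\psi^*|\le\tfrac12\lambda^\alpha.$$
So $\psi_j'$ has the required properties for large $j$, a contradiction.

\emph{Step 4: iteration.} By (\ref{ind}) there is $C_3\ge1$ such that, for all small $r_0$, the triple $(r_0,0,\mu_0)$ with $\mu_0=C_3r_0^{\alpha-1}\ge1$ satisfies (\ref{good1}). Put
$$r_j=\lambda^jr_0,\qquad\mu_j=\lambda^{j\alpha}\mu_0,\qquad C_4=1+\frac{C_2}{1-\lambda^\alpha},$$
and fix $r_0$ so small that $C_4^2C_3r_0^\alpha\le\eps_0$.

Suppose that $\psi_0=0,\psi_1,\dots,\psi_j$ have been obtained from Step 3. Then $1+|\psi_j|\le C_4\mu_0$. Hence
$$r_j(1+|\psi_j|)\le C_4r_0\mu_0\le\eps_0,\qquad\frac{r_j(1+|\psi_j|)^2}{\mu_j}\le C_4^2\lambda^{j(1-\alpha)}r_0\mu_0\le\eps_0.$$
Thus $(r_j,\psi_j,\mu_j)$ is $\eps_0$-good, and Step 3 gives $\psi_{j+1}$.

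The $\psi_j$ converge to some $\psi\in\cQ_{k+1}$ with $|\psi-\psi_j|\le C_4\mu_j$. By (\ref{good1}), $e+\Lambda\psi=0$ and $\sup_{\cC_{r_j}}|V-\pi-\psi|=O(r_j^{k+1+\alpha})$. Together with (\ref{res}), this is (\ref{ind}) for $k+1$, with the polynomial $\pi+\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{thA}}
The Borel sets $\Sigma_Z=\{X\in\cE\,|\,z_V(X)\in Z\}$, where $Z$ runs over the cells, form a countable partition of $\cE$. Almost every $X_0\in\Sigma_Z$ is a parabolic density point of $\Sigma_Z$. Take $G$ and $g$ from Lemma \ref{cells}(iii) at $z_0=z_V(X_0)$. Then $G_M(z_0)=a(X_0,u_0)$ is positive definite, so Proposition \ref{key} applies. Since $\|X\|^2\le|X|$ for small $X$, the function $V$ has Taylor expansions of all orders at $X_0$ in the usual sense. This proves the first assertion.

Let $S_{k,j}$ be the set of points $X$ such that the open ball of radius $1/j$ about $X$ lies in $\cE$, and such that on this ball
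$$|V(Y)-T^k_X(Y)|\le j|Y-X|^{k+1}$$
for some polynomial $T_X^k$ of degree at most $k$. These sets are closed and increase with $j$. For each $k$, their union has full measure in $\cE$. We can therefore choose integers $j_k$ and a compact set $K\subset E\cap\bigcap_kS_{k,j_k}$ with $|E\setminus K|<\eps$. We may also arrange that $K$ is a finite union of compact sets, each contained in a different $\Sigma_Z$.

Let $X,X'\in K$, with $\rho=|X-X'|$ small. Then $|T^k_X-T^k_{X'}|\le C_k\rho^{k+1}$ on the ball of radius $\rho$ about $X$. By equivalence of norms on polynomials of degree at most $k$,
$$|\partial^\beta(T_X^k-T^k_{X'})(X)|\le C_k'\rho^{k+1-|\beta|},\qquad|\beta|\le k.$$
Whitney's extension theorem \cite{Whitney} gives a smooth $\varphi$ whose Taylor polynomials at each $X\in K$ are the $T_X^k$. Thus $V-\varphi$ is flat at each point of $K$.

Finally, fix an analytic selection $\upsilon_Z$ on each cell, and put $\kappa=\upsilon_Z(z_V)$ on $\Sigma_Z$. Then $R^V(X,\kappa(X))=0$. Near a point of $K\cap\Sigma_Z$, the smooth map $\upsilon_Z(\varrho(z_\varphi))$ agrees with $\kappa$ on $K$. A partition of unity gives $\tilde\kappa$. \qed

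\subsection{Proof of Theorem \ref{thB}}
Let $S=\{X\in\cE\,|\,R^V(X,v)=0\text{ for all }v\in U_0\}$. By Theorem \ref{thA}, $\cE$ is covered, up to a null set, by countably many Borel sets $K_i$ with the following properties. Each $K_i$ lies in one $\Sigma_Z$, and lies either in $S$ or in its complement. There is a smooth $\varphi_i$ such that $V-\varphi_i$ is flat at each point of $K_i$.

By (\ref{occ}), a.e.\ in $\cE$ the point $X=(t,\bar x(t))$ belongs to some $K_i$ and is a density point of it. Fix such a pair $(t,\omega)$ at which Proposition \ref{link} also holds, and take $\varphi=\varphi_i$. Then $\varphi$ satisfies (\ref{adj}).

(i) If $v_0$ maximizes $\cH(t,\cdot)$ on $U$, then $R^V(X,v_0)=0$ by (\ref{gap}). Let $\upsilon$ be the selection of Lemma \ref{cells}(i) through $(z_V(X),v_0)$, and put $v(Y)=\upsilon(\varrho(z_\varphi(Y)))$. The smooth function $R^\varphi(\cdot,v(\cdot))$ vanishes on $K_i$ near $X$. By (\ref{flat}), it is flat at $X$.

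(ii) By (\ref{gap}), $X\in S$, and so $K_i\subset S$. For each $v\in U_0$, the function $R^\varphi(\cdot,v)$ vanishes on $K_i$. Apply (\ref{flat}).

(iii) Differentiate (\ref{gap}) at $v=\bar u(t)$. We find that $R^V_u(X,\bar u(t))=0$ and that $R^V_{uu}(X,\bar u(t))$ is negative semidefinite. Since $R^V(X,\cdot)\ge0$ on the convex set $U$, this quadratic form is also nonnegative on $U-\bar u(t)$. It therefore vanishes on a set with nonempty interior, and so it is zero. Thus $\Phi_u$ and $\Phi_{uu}$ vanish at $(z_V(X),\bar u(t))$. Choose $\upsilon$ in (i) so that they vanish on its graph. Then $R_u^\varphi(\cdot,v(\cdot))$ and $R_{uu}^\varphi(\cdot,v(\cdot))$ vanish on $K_i$ near $X$, and (\ref{flat}) applies again. \qed

\subsection{Proof of Theorem \ref{thC}}
The perturbed problem satisfies (C1)--(C3), so Theorem \ref{thA} applies to it. However, we keep $\theta$, $F$ and the cells of the unperturbed problem, which do not depend on $q$ or $h$. The Bellman equation now reads
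$$V_t+F(z_V)+\ell_q=0.$$
Write $\zeta=(p,M)$ and $\mathbf j\varphi=(\varphi_x,\varphi_{xx})$. Call a cell \emph{thin} if some coordinate of $\zeta$ is bound on it.

\emph{Step 1: equations for jets.} By Lemma \ref{cells}, each thin cell $Z$ is covered by countably many open sets $\cO$ of the following kind. On $\cO$ there are smooth functions $G$ and
$$\Gamma(\xi,\zeta)=\zeta_i-\gamma(\xi,\zeta_1,\dots,\zeta_{i-1})$$
such that $F=G$ and $\Gamma=0$ on $Z\cap\cO$. Fix $Z$ and $\cO$. Substituting $\xi=\theta(t,x)$, we regard $G$ and $\Gamma$ as functions of $(t,x,\zeta)$.

Suppose that, for some $h$, the set $\{X\in\cE\,|\,z_V(X)\in Z\cap\cO\}$ has positive measure. By Theorem \ref{thA} and (\ref{flat}), there are a point $(\tau,y)$ of this set and a smooth $\varphi$ with $z_\varphi(\tau,y)=z_V(\tau,y)$ such that
$$\Gamma(t,x,\mathbf j\varphi)\quad\text{and}\quad\varphi_t+G(t,x,\mathbf j\varphi)+\ell_q$$
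are flat at $(\tau,y)$. Differentiate the first function in $t$, and use the second to eliminate $\varphi_t$. With $w=\varphi(\tau,\cdot)$, we find that
$$I_1:=\Gamma(\tau,\cdot,\mathbf jw),\qquad I_2:=\Gamma_t(\tau,\cdot,\mathbf jw)-D\big[G(\tau,\cdot,\mathbf jw)+\ell_q\big]$$
are flat at $y$. Here $D$ is the linear differential operator $D\psi=\Gamma_\zeta(\tau,\cdot,\mathbf jw)\,\mathbf j\psi$.

The $k$-jet of $I_1$ and the $(k-2)$-jet of $I_2$ at $y$ involve only the $(k+2)$-jet of $w$. They define a smooth map
$$\Xi:(\tau,y,w,q)\mapsto\big(k\text{-jet of }I_1,\ (k-2)\text{-jet of }I_2\big)\in\R^{N_k}\times\R^{N_{k-2}}$$
on the open subset of $(0,T)\times\R^n\times\cP_{k+2}\times\cP_k$ where $(\theta(\tau,y),\mathbf jw(y))\in\cO$. This map does not depend on $h$. We have shown that $q$ lies in the projection of $\Xi^{-1}(0)$ to the last factor. Let $\mathcal B_k$ be the union of these projections over the countably many pairs $(Z,\cO)$.

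\emph{Step 2: the dimension of $\mathcal B_k$.} The coordinates of $p$ precede those of $M$. So $D$ has order $s=1$ if $\zeta_i$ is a coordinate of $p$, and order $s=2$ otherwise. In both cases its principal part $D_0$, frozen at $y$, is nonzero, because $\partial\Gamma/\partial\zeta_i=1$.

The operator $D_0$ maps homogeneous polynomials in $x-y$ of degree $j+s$ onto those of degree $j$. Indeed, its adjoint for the inner product $(\psi,\psi')\mapsto\psi(\partial)\psi'$ is multiplication by its symbol, which is injective. For $\psi$ homogeneous of degree $j+s$ we have $D\psi-D_0\psi=O(|x-y|^{j+1})$. Solving degree by degree, we see that the $j$-jet of $D\psi$ at $y$ takes all values as the $(j+2)$-jet of $\psi$ varies.

The derivative of $I_1$ with respect to $w$ is $D$, and $I_1$ does not depend on $q$. The derivative of $I_2$ with respect to $q$ is $q'\mapsto-D\ell_{q'}$, and the $k$-jet of $\ell_{q'}$ at $y$ takes all values as $q'$ runs over $\cP_k$. Hence $\Xi$ is a submersion. Therefore $\Xi^{-1}(0)$ is empty or a manifold of dimension
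$$d_k=n+1+N_{k+2}-N_{k-2},$$
and $\mathcal B_k$ has Hausdorff dimension at most $d_k$. For $k\ge6n$,
$$\frac{N_{k+2}}{N_k}=\Big(1+\frac n{k+1}\Big)\Big(1+\frac n{k+2}\Big)\le\frac{49}{36},\qquad\frac{N_{k-2}}{N_k}=\frac{k(k-1)}{(n+k)(n+k-1)}\ge\frac57.$$
Since $1-\frac{49}{36}+\frac57>\frac13$ and $N_k\ge6n+1$, we obtain $N_k-d_k>N_k/3-n-1>0$.

\emph{Step 3: conclusion.} Let $q\notin\mathcal B_k$, and let $h$ be arbitrary. By Step 1, for almost every $X\in\cE$ the point $z_V(X)=(\xi,\zeta)$ lies in a cell that is not thin. By Lemma \ref{cells}(ii) and (iii), $F(\xi,\cdot)$ is then smooth near $\zeta$.

Put $\beta(v)=(b(X,v),a(X,v))$. Since $\Phi$ is affine in $\zeta$, for all $v\in U$ and all $\zeta'$ we have
\begin{equation}\label{conc}
F(\xi,\zeta+\zeta')\le F(\xi,\zeta)+R^V(X,v)+\inner{\zeta'}{\beta(v)}.
\end{equation}
If $R^V(X,u)=0$, then (\ref{conc}) with $v=u$ shows that $F_\zeta(\xi,\zeta)=\beta(u)$. So, for small $\zeta'$,
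$$F(\xi,\zeta+\zeta')\ge F(\xi,\zeta)+\inner{\zeta'}{\beta(u)}-C|\zeta'|^2.$$
Take $\zeta'=-2c(\beta(v)-\beta(u))$ with $0<c\le1/(4C)$. Since $\beta$ is bounded on $U$, a single small $c$ serves for all $v$. Comparing with (\ref{conc}), we get $R^V(X,v)\ge c|\beta(v)-\beta(u)|^2$. This proves (i). Part (ii) follows from (i), (\ref{occ}) and Proposition \ref{link}.

Finally, let $\theta(t,x)=(t,x)$. If a coordinate of $\xi$ is bound on $Z$, then $\Sigma_Z$ lies in countably many smooth hypersurfaces and is null. Hence $z_V(X)$ lies in an open cell for almost every $X\in\cE$. The set of such $X$ is open, because $z_V$ is continuous. On this set, $V$ is a $C^{2+\alpha}$ solution of a locally uniformly parabolic equation with smooth nonlinearity. By Schauder theory $V$ is smooth there, and so is the minimizing feedback $\upsilon_Z(z_V)$. This proves (iii). \qed

\end{document}
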